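# Proper Learning of ARMA Models Has Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of finding the best autoregressive moving average (ARMA) model of a prescribed order for arbitrary data. By sweeping the frequency axis and compressing the influence of distant roots, we obtain an algorithm that comes within a factor $1+\varepsilon$ of the global least-squares (Whittle) optimum in time $\exp(O(\log^3(n/\varepsilon)))$, where $n$ is the data length plus the order. We then prove that, under the Exponential Time Hypothesis, time $\exp(o(\log^2 n/(\log\log n)^2))$ is impossible for $\varepsilon\approx1/n$, and that for large fixed orders exhaustive search has the optimal exponent up to a constant factor. The same bounds hold for $H^2$ model reduction. For stationary Gaussian series, they separate proper learning, which is quasi-polynomial, from improper learning, which is polynomial.

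## 1 Introduction

The ARMA model is a basic tool for predicting time series [1], but its prediction error is a nonconvex function of its coefficients. Learning theory has largely avoided this difficulty through improper learning, in which the model is replaced by a long autoregression or another large linear class. This approach has produced efficient algorithms with strong guarantees for ARMA models and linear dynamical systems [2]–[7].

It has remained unclear whether the detour is necessary. When the data come from a model of the fitted order, there are results on benign landscapes and, under nondegeneracy conditions, efficient identification [8]–[10]. For arbitrary data, the known global methods, such as grid search and multiparameter eigenvalue methods [11], take time exponential in the order. The situation is similar for $H^2$ model reduction, where the standard methods are local [12], although the Hankel-norm version is solvable exactly [13]. To our knowledge, neither a subexponential algorithm nor a superpolynomial lower bound was known for either problem.

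In this paper, we give both. Theorem 1 fits an ARMA model of any prescribed order in quasi-polynomial time, with no condition on the data or the roots. Theorem 2 shows that quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH). Theorem 3 transfers both results to learning from samples.

The algorithm combines the local expansions of the fast multipole method [14] with the trimming of dynamic programs [15]. Related ideas appear in moment-based covers [16] and in algorithms for the hyperbolic plane [17]. The lower bound passes through a polynomial reconstruction problem, of the kind shown NP-hard at high precision in [18], [19]. We make that problem hard at inverse polynomial precision, and realize it through the interactions of lightly damped modes.

## 2 Preliminaries

### 2.1 Notations

We identify a sequence $(F_t)_{t\ge0}$ with the series $F(z)=\sum_tF_tz^t$. Integrals are over $z=e^{i\theta}$ with respect to $d\theta/2\pi$. The space $H^2$ of square-summable sequences has inner product $\langle F,G\rangle=\int F\bar G$ and norm $\|F\|$. Constants in $O(\cdot)$ are absolute. Inputs and outputs are rational, and running times omit a polynomial factor in the bit length of the input numbers. We use the elementary bound
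$$|1-\rho e^{ix}|\ge |x|/\pi\qquad(0\le\rho\le1,\ |x|\le\pi).\tag{1}$$

### 2.2 Szegő Kernels

For $\operatorname{Im}s>0$, let
$$a(s)=\frac{s-i}{s+i},\qquad e_s(z)=\frac{2\sqrt{\operatorname{Im}s}}{(\bar s-i)\big(1-\overline{a(s)}z\big)}.$$
Then $1-|a(s)|^2=4\operatorname{Im}s/|s+i|^2$, and $e_s$ is a unit vector proportional to the reproducing kernel of $H^2$ at $a(s)$. For bounded analytic $B$ and $F\in H^2$, direct calculation gives
$$\langle e_s,e_t\rangle=\frac{2i\sqrt{\operatorname{Im}s\,\operatorname{Im}t}}{t-\bar s},\qquad \langle e_s,BF\rangle=\overline{B(a(s))}\,\langle e_s,F\rangle.\tag{2}$$
Conjugating the coefficients of $e_s$ gives $-e_{-\bar s}$.

## 3 Proper Learning for ARMA Models

An ARMA$(p,q)$ model is described by its residual filter
$$g=\frac{\alpha}{\beta},\qquad \alpha(z)=\prod_{j=1}^p(1-a_jz),\qquad\beta(z)=\prod_{j=1}^q(1-b_jz),$$
where $\alpha,\beta$ are real polynomials and $|b_j|<1$. We call the $a_j,b_j$ inverse roots. Let $\mathcal M_{p,q}$ be the set of these filters, and let $\mathcal M^\gamma_{p,q}$ be the subset with all inverse roots of modulus at most $1-\gamma$. For a weight $w\ge0$ on the circle, define
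$$L_w(g)=\int|g|^2w .$$

For real data $y=(y_0,\dots,y_{T-1})\ne0$, take $w=|y|^2$ and write $L=L_w$. Then $L(g)=\|gy\|^2$ is the sum of squared residuals of the zero-padded series, and minimizing it gives Whittle's estimator [20]. If $w$ is the spectral density of a stationary process, $L_w(g)$ is the mean squared prediction error of the model.

We call $g\in\mathcal M_{p,q}$ *$\varepsilon$-optimal* if $L_w(g)\le(1+\varepsilon)\inf_{\mathcal M_{p,q}}L_w$. A proper learner must return such a model, without increasing $p$ or $q$. Throughout, $n=T+p+q$.

### 3.1 Frequency Sweep for ARMA Fitting

Fix $\varepsilon\in(0,1)$ and $\Lambda\ge1$. We take $\Lambda=1$ except in Section 4.4. Put
$$\gamma=\frac{\varepsilon^2}{100\Lambda n^3},\qquad M=\Big\lceil\frac{6n}{\gamma\varepsilon}\Big\rceil,\qquad\theta_l=\frac{\pi l}M\quad(0\le l\le M).\tag{3}$$
Let $A_l=\{\theta\in[-\pi,\pi]:||\theta|-\theta_l|\le\pi/(2M)\}$ and $\mu_l=\int_{A_l}w$. We call $u_g(\theta)=\log|g(e^{i\theta})|^2$ the *field* of $g$, and set
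$$\hat L(g)=\sum_{l=0}^M\mu_l\,e^{u_g(\theta_l)}.$$

Let $\rho$ range over $\{(1-\gamma)j/M:1\le j\le M\}$. An *atom* of angle $\theta_l$ is one of the following polynomials, or its reciprocal:

- $(1-\rho e^{i\theta_l}z)(1-\rho e^{-i\theta_l}z)$, for any $l$;
- $1-\rho e^{i\theta_l}z$, for $l\in\{0,M\}$.

List the atoms as $h_1,\dots,h_Z$ by nondecreasing angle, so that $Z=O(M^2)$. A *grid model* is a product $\prod_\sigma h_\sigma^{m_\sigma}$, with integers $m_\sigma\ge0$, whose numerator and denominator degrees are at most $p$ and $q$. Degrees are counted without cancellation.

Let $\delta=\varepsilon/Z$. We build sets of forward states, starting from $\mathcal F_0=\{1\}$. At step $\sigma$, the candidates are the grid models $Fh_\sigma^m$ with $F\in\mathcal F_{\sigma-1}$. Two candidates are *close* if they have the same pair of degrees and their fields differ by at most $\delta$ at every $\theta_l\ge\operatorname{angle}(h_\sigma)$. Greedily choose a maximal set $\mathcal F_\sigma$ of candidates, no two of them close. Let $\operatorname{fwd}_\sigma(F,m)$ be a member of $\mathcal F_\sigma$ close to $Fh_\sigma^m$.

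Backward states are built in the opposite direction, starting from $\mathcal B_Z=\{1\}$. The candidates $Bh_\sigma^m$ with $B\in\mathcal B_\sigma$ are compared at the points $\theta_l\le\operatorname{angle}(h_\sigma)$. This gives a set $\mathcal B_{\sigma-1}$ and a map $\operatorname{bwd}_\sigma(B,m)$.

> **Algorithm 1: ARMA-Sweep$(p,q)$**
>
> 1. Compute the masses $\mu_l$ and all forward and backward states.
> 2. Form a graph with layers $\mathcal F_\sigma\times\mathcal B_\sigma$, $0\le\sigma\le Z$. Join $(F,B)$ in layer $\sigma-1$ to $(F',B')$ in layer $\sigma$ by an edge labeled $m$ if $F'=\operatorname{fwd}_\sigma(F,m)$ and $B=\operatorname{bwd}_\sigma(B',m)$.
> 3. If $h_\sigma$ is the last atom of angle $\theta_l$, give each vertex $(F,B)$ of layer $\sigma$ the cost $\mu_l\exp(u_F(\theta_l)+u_B(\theta_l))$. All other vertices cost zero.
> 4. Find a cheapest path from layer $0$ to layer $Z$. Return $\prod_\sigma h_\sigma^{m_\sigma}$, where the $m_\sigma$ are its labels.

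*Remark 1:* Both directions are needed because the loss at one frequency depends on the roots on both sides of it. A path guesses the field of the roots still to come, and its later edges verify the guess.

### 3.2 Model Reduction by ARMA Fitting

Let $\mathcal R_d$ be the set of real rational functions $N/\beta$ with $\deg N<d$, $\deg\beta\le d$, and $\beta$ zero-free on the closed unit disc. These are the impulse responses $(CA^tB)_{t\ge0}$ of stable scalar systems with $d$ states. Given a real polynomial $\phi$ of degree less than $T$ with $\|\phi\|\le1$, the $H^2$ model reduction problem is to minimize $\|\phi-R\|$ over $R\in\mathcal R_d$.

> **Algorithm 2: Reduce$(d)$**
>
> 1. Given $\nu\in(0,1/4]$, set $\tau=\nu/T$, $\varepsilon=\tau^2\nu^2/2$ and $y=1+\tau z\phi$.
> 2. Find an $\varepsilon$-optimal $g\in\mathcal M_{d,d}$ for the data $y$.
> 3. Return $R=(1-g)/(\tau z)$.

*Remark 2:* This reduction carries our upper bound from ARMA fitting to model reduction, and our lower bound in the other direction.

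## 4 Complexity Analysis

The analysis of the two algorithms needs no assumptions. The remaining results use the following ones.

1. (ETH) There is $s_0>0$ such that no algorithm running in time $O(2^{s_0N})$ decides satisfiability of $N$-variable formulas with at most three literals per clause and at most three clauses per variable.
2. (Randomized ETH) The same holds for bounded-error randomized algorithms.
3. The observations come from a centered stationary Gaussian process whose spectral density satisfies $1/\Lambda\le f\le\Lambda$, with $\Lambda$ known.

Assumptions 1 and 2 follow from the usual statements for 3-SAT by sparsification [21] and the standard splitting of variables into copies.

### 4.1 Validity of the Grid Approximation

**Lemma 1.** *Let $w=|y|^2f$, where $\deg y<T$ and $1/\Lambda\le f\le\Lambda$. With $\gamma$ as in (3),*
$$\inf_{\mathcal M^\gamma_{p,q}}L_w\le e^{\varepsilon}\inf_{\mathcal M_{p,q}}L_w.$$

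*Proof.* Start from any model. Replacing an $a_j$ of modulus greater than one by $1/\bar a_j$ divides $|g|$ on the circle by $|a_j|$. So we may assume that all $|a_j|\le1$.

Next multiply every $b_j$ by $r=1-\varepsilon/(4n)$. For $|v|\le1$,
$$|1-rv|^2-r|1-v|^2=(1-r)(1-r|v|^2)\ge0.$$
Thus the loss grows by a factor of at most $r^{-q}\le e^{\varepsilon/2}$.

For this new $\beta$, consider the complex space $\mathcal V=\{N/\beta:\deg N<n\}$. Put $b_j=0$ for $q<j\le n$. The space has the Takenaka–Malmquist orthonormal basis [22]
$$\frac{\sqrt{1-|b_j|^2}}{1-b_jz}\prod_{l<j}\frac{z-\bar b_l}{1-b_lz},\qquad 1\le j\le n.$$
Each basis function has squared modulus at most $8n/\varepsilon$ on the circle. Hence $\sup|F|^2\le P\|F\|^2$ on $\mathcal V$, where $P=8n^2/\varepsilon$.

Let $|a|\le1$. By (1), $|1-az|\ge1/(2P)$ outside an arc of measure $1/(2P)$, and this arc carries at most half of $\|F\|^2$. So $\|F\|\le3P\|(1-az)F\|$. In the norm $\|F\|_f^2=\int|F|^2f$, this gives $\|F\|_f\le3P\Lambda\|(1-az)F\|_f$. Since $1-(1-\gamma)az=(1-\gamma)(1-az)+\gamma$, we obtain
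$$\|(1-(1-\gamma)az)F\|_f\le(1+3P\Lambda\gamma)\|(1-az)F\|_f .$$
Apply this to the factors of $\alpha$ in $\alpha y/\beta$, one at a time. The loss grows by a factor of at most $\exp(6pP\Lambda\gamma)\le e^{\varepsilon/2}$. The final filter is real and lies in $\mathcal M^\gamma_{p,q}$. ∎

**Lemma 2.** *Every $g\in\mathcal M^\gamma_{p,q}$ satisfies $e^{-\varepsilon}L_w(g)\le\hat L(g)\le e^\varepsilon L_w(g)$, and its field is uniformly within $\varepsilon$ of the field of a grid model.*

*Proof.* For $|a|\le1-\gamma$, the function $\log|1-ae^{i\theta}|^2$ is $(2/\gamma)$-Lipschitz in $\theta$ and in $a$. The field $u_g$ is even, so on $A_l$ it differs from $u_g(\theta_l)$ by at most $\pi n/(\gamma M)\le\varepsilon$.

Now round the moduli and arguments of the inverse roots to the grid, preserving conjugate pairs and deleting those rounded to zero. Each moves by at most $3/M$, so the field changes by at most $6n/(\gamma M)\le\varepsilon$. ∎

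In particular, exhaustive search over grid models takes time $(n/\varepsilon)^{O(p+q)}$.

### 4.2 Upper Bound Analysis

The next lemma shows that the roots on one side of a frequency can produce only a few distinguishable fields on the other side.

**Lemma 3.** *Fix a grid angle $\theta_*$. Consider a family of grid models made of atoms of angle at most $\theta_*$. If any two of their fields differ by more than $\delta$ at some grid point in $[\theta_*,\pi]$, the family has at most $\exp(O(\log^3(n/(\gamma\delta))))$ members. The same holds with the two sides exchanged.*

*Proof.* Each field is a sum of at most $n$ terms $\pm\log|1-ae^{i\theta}|^2$ with $|a|\le1-\gamma$ and $|\arg a|\le\theta_*$. For $\theta\in[\theta_*,\pi]$, the distance from $\theta+\arg a$ to $2\pi\mathbb Z$ is at least $\theta-\theta_*$. By (1),
$$|1-ae^{i\theta}|\ge\ell(\theta):=\max\{\gamma,(\theta-\theta_*)/\pi\}.$$

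Cover $[\theta_*,\pi]$ by consecutive intervals $[\theta',\theta'+\ell(\theta')/2)$. After $O(1)$ intervals their lengths grow geometrically, so $O(\log(1/\gamma))$ of them suffice. On one interval, with $z'=e^{i\theta'}$,
$$\log|1-az|=\log|1-az'|-\operatorname{Re}\sum_{j\ge1}\frac1j\Big(\frac{a(z-z')}{1-az'}\Big)^j,$$
and the ratio has modulus at most $1/2$. Keep $O(\log(n/\delta))$ terms. The resulting functions lie in the span of the real and imaginary parts of the powers $(z-z')^j$, which does not depend on $a$.

Every field is therefore within $\delta/4$ of one fixed space of dimension $D=O(\log(1/\gamma)\log(n/\delta))$. In the maximum norm on the grid points, the approximants are $\delta/2$-separated and have norm at most $K=2n\log(1/\gamma)+1$. Comparing volumes bounds their number by $(1+4K/\delta)^D$. The substitution $z\mapsto-z$ exchanges the two sides. ∎

**Lemma 4.** *In Algorithm 2, $|y|^2\in[1/2,2]$ on the circle, and the output satisfies $R\in\mathcal R_d$ and $\|\phi-R\|\le\operatorname{dist}(\phi,\mathcal R_d)+7\nu$.*

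*Proof.* We have $|y-1|\le\tau\sqrt T\le\nu\le1/4$. The map $R\mapsto g=1-\tau zR$ is a bijection from $\mathcal R_d$ onto $\mathcal M_{d,d}$, and
$$gy=1+\tau z\big[y(\phi-R)-(y-1)\phi\big].$$
Consequently, for every $R$,
$$(1-\nu)\|\phi-R\|-\nu\le\frac{\sqrt{L(g)-1}}\tau\le(1+\nu)\|\phi-R\|+\nu .$$
Since $\inf L\le L(1)\le2$, an $\varepsilon$-optimal $g$ brings the middle term within $\sqrt{2\varepsilon}/\tau=\nu$ of its infimum. With $D=\operatorname{dist}(\phi,\mathcal R_d)\le1$, we get
$$\|\phi-R\|\le\frac{(1+\nu)D+3\nu}{1-\nu}\le D+7\nu.\qquad∎$$

Lemmas 1–4 lead to the first main result.

**Theorem 1.** *For all data $y$, orders $p,q$ and $\varepsilon\in(0,1)$, an $\varepsilon$-optimal ARMA$(p,q)$ model can be computed deterministically in time $\exp(O(\log^3(n/\varepsilon)))$. Model reduction to order $d$ can be solved with additive error $\nu\in(0,1)$ in time $\exp(O(\log^3((T+d)/\nu)))$.*

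*Proof.* There are at most $n^2$ pairs of degrees, and $1/\gamma$, $Z$ and $1/\delta$ are polynomial in $n\Lambda/\varepsilon$. By Lemma 3, each state set has size $\exp(O(\log^3(n\Lambda/\varepsilon)))$. Algorithm 1 runs in time polynomial in this bound.

The sets $\mathcal F_0$ and $\mathcal B_Z$ are singletons, so the labels of a path determine all its states. The transitions preserve degrees exactly. Hence the paths correspond one-to-one to the exponent vectors of grid models.

By induction, the field of the forward state in layer $\sigma$ is within $\sigma\delta$ of the field of $\prod_{j\le\sigma}h_j^{m_j}$ at all $\theta_l\ge\operatorname{angle}(h_\sigma)$. Here we use that this set of points shrinks as $\sigma$ grows. Likewise, the backward state represents the remaining product within $(Z-\sigma)\delta$ at all $\theta_l\le\operatorname{angle}(h_\sigma)$. The cost of a path is therefore within a factor $e^{Z\delta}=e^\varepsilon$ of $\hat L$ of its model. By Lemmas 1 and 2, the output $\hat g$ satisfies
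$$\hat L(\hat g)\le e^{3\varepsilon}\inf_{\mathcal M_{p,q}^\gamma}\hat L,\qquad L_w(\hat g)\le e^{6\varepsilon}\inf_{\mathcal M_{p,q}}L_w.\tag{4}$$

Finite precision costs a further factor $e^{O(\varepsilon)}$. Tabulate the field of each atom within $\delta/(8n)$, and apply Lemma 3 with $\delta/2$. All values $e^{u_g}$ lie in $[\gamma^{2n},\gamma^{-2n}]$, so polynomially many bits suffice for the masses and costs. Finally, round the inverse roots within $\gamma\varepsilon/n$, keeping conjugate pairs and not increasing their moduli.

Rescaling $\varepsilon$ proves the first claim, and Lemma 4 gives the second. ∎

### 4.3 Lower Bound Analysis

We encode a formula in a labeling problem with Cauchy interactions, and then encode that problem in model reduction. We first need many pairwise coprime moduli.

**Lemma 5.** *For integers $\kappa,K\ge2$, one can find in time $X^{O(1)}$ an integer $X\ge4\kappa^2$, with $\log X=O(\log K+\log^2\kappa)$, such that the following holds. After all prime factors at most $4\kappa^2$ are removed from $X,X+1,\dots,X+\kappa^2-1$, the resulting integers are pairwise coprime and at least $K$.*

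*Proof.* A prime dividing two of the numbers divides their difference, which proves coprimality.

For the size we use Rankin's method. Let $P=4\kappa^2$, $t=1/\ln P<1/2$ and $Y=\max\{K^2,\lceil e^{16\ln^2P}\rceil\}$. Call an integer bad if its removed part exceeds $\sqrt Y$. Below, $s$ ranges over integers with no prime factor above $P$, and $\ell$ ranges over primes. The number of bad integers up to $3Y$ is at most
$$\sum_{s>\sqrt Y}\frac{3Y}s\le3Y^{1-t/2}\prod_{\ell\le P}(1-\ell^{t-1})^{-1}\le3YP^{-8}P^{6}.$$
The last step uses $\ell^{t-1}\le\min\{2^{-1/2},e/\ell\}$, the bound $-\ln(1-v)\le2v$ on $[0,2^{-1/2}]$, and $\sum_{\ell\le P}1/\ell\le\ln P$.

Each bad integer excludes at most $\kappa^2$ choices of $X\in[Y,2Y)$. Some choice therefore remains, and exhaustive search finds it. Its numbers retain factors of size at least $\sqrt Y\ge K$. ∎

**Lemma 6.** *Take a formula as in Assumption 1 and an integer $\kappa\ge2$. There is an integer $H=2^{\Theta(N/\kappa+\kappa\log^2\kappa)}$, with $H\ge4\kappa$, such that in time $H^{O(1)}$ one can either refute the formula or construct*

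- *integers $x_1<\dots<x_{4\kappa}$ in $[-H,H]$,*
- *nonempty rational lists $\Xi_j\subset[1,3]$ of size at most $H$, and*
- *rational costs $f_j:\Xi_j\to[-H,H]$,*

*with the following property. The minimum over $\xi\in\prod_j\Xi_j$ of*
$$E(\xi)=\sum_jf_j(\xi_j)+\sum_{j\ \mathrm{odd},\ l\ \mathrm{even}}\frac{\xi_j\xi_l}{x_j-x_l}\tag{5}$$
*is zero if the formula is satisfiable, and at least $1/H$ otherwise.*

*Proof.* **Step 1: grouping.** We use a greedy grouping in the spirit of [23]. Split the variables into groups $v=0,\dots,\kappa-1$ of size at most $s=\lceil N/\kappa\rceil$. Let $b=\lfloor9s/\kappa\rfloor+1$. Place the clauses one at a time into groups $c=0,\dots,\kappa-1$, so that at most $b$ clauses of any clause group meet any one variable group. This is possible because a clause meets at most three variable groups, and each excludes at most $3s/b<\kappa/3$ clause groups.

At most $3b$ variables of group $v$ occur in group $c$. Encode an assignment to them by an integer in $[0,K)$, where $K=2^{3b}$. Apply Lemma 5, and let $m_{vc}\ge K$ be the remaining factor of $X+\kappa c+v$. Put $k=2\kappa$. The $m_{vc}$ are pairwise coprime and coprime to $k!$. Also $k\log X=O(N/\kappa+\kappa\log^2\kappa)$.

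**Step 2: polynomial constraints.** Place variable group $v$ at the point $-v$ and clause group $c$ at $X+\kappa c$. Call these $k$ points *nodes*. Add the *slack points* $1,\dots,k$. Together these are the points $x_j$. Their diameter is at most $2X$, and $m_{vc}$ divides the distance between nodes $v$ and $c$.

Each point $x$ receives a list of allowed values $t(x)$:

- At node $v$, allow $\sum_c\ell_{vc}/m_{vc}$ for every assignment to group $v$, where $\ell_{vc}$ encodes the part occurring in group $c$.
- At node $c$, allow $-\sum_v\ell'_{vc}/m_{vc}$ for every assignment satisfying the clauses of group $c$, encoded in the same way. If there is none, the formula is refuted.
- At a slack point, allow all multiples of $1/k!$ of modulus at most $k^2(2X)^k$.

For a selection $t$ and a polynomial $Q$, write $t[Q]=\sum_xt(x)Q(x)$.

Suppose that the formula is satisfiable. Use one satisfying assignment at all nodes, so that $\ell_{vc}=\ell'_{vc}$. Let $Q_1,\dots,Q_k$ be the Lagrange polynomials of the slack points, and set
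$$t(j)=\sum_{v,c}\ell_{vc}\,\frac{Q_j(X+\kappa c)-Q_j(-v)}{m_{vc}},\qquad1\le j\le k .$$
Since $k!\,Q_j$ has integer coefficients, these values are allowed. They give $t[Q_j]=0$ for each $j$. Hence $t[Q]=0$ whenever $\deg Q<k$.

Suppose that the formula is unsatisfiable, and take any selection. If $t[1]=0$, then $\sum_{v,c}(\ell_{vc}-\ell'_{vc})/m_{vc}\in\mathbb Z/k!$. Coprimality forces $m_{vc}\mid\ell_{vc}-\ell'_{vc}$, so $\ell_{vc}=\ell'_{vc}$ for all pairs. This would give a satisfying assignment. Therefore $t[1]\neq0$.

For each node $x$, let $\Pi_x$ be the monic polynomial whose roots are the other $k-1$ nodes. These polynomials span all polynomials of degree less than $k$, so $t[\Pi_x]\ne0$ for some $x$. Every modulus occurring in $t(x)$ divides $\Pi_x(x)$, and thus $t[\Pi_x]\in\mathbb Z/k!$. We conclude that
$$|t[\Pi_x]|\ge1/k!\quad\text{for some node }x.\tag{6}$$

**Step 3: a quadratic form.** We use the orthogonality of Cauchy matrices on interlacing points, familiar from [24]. Write the points as $u_1<u'_1<\dots<u_k<u'_k$. Let
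$$U(x)=\prod_r(x-u_r),\qquad V(x)=\prod_j(x-u'_j),\qquad U_r(x)=\frac{U(x)}{x-u_r},\qquad\lambda_r=-\frac{V(u_r)}{U_r(u_r)}.$$
Interlacing gives $\lambda_r>0$, and integrality gives $\lambda_r\ge(2X)^{-k}$. Define
$$E_0(t)=\sum_r\lambda_r\,t[U_r]^2,\qquad\text{where}\quad t[U_r]=t(u_r)U_r(u_r)+\sum_j\frac{t(u'_j)U(u'_j)}{u'_j-u_r}.$$
In the satisfiable case, $\min E_0=0$. In the unsatisfiable case, the expansion $\Pi_x=\sum_r\Pi_x(u_r)U_r/U_r(u_r)$ and (6) give $\max_r|t[U_r]|\ge(k\,k!\,(2X)^k)^{-1}$. Hence $\min E_0\ge X^{-O(k)}$.

Partial fractions give $V/U=1-\sum_r\lambda_r/(x-u_r)$. Evaluating at $u'_j$ and $u'_l$ and subtracting yields
$$\sum_r\frac{\lambda_r}{(u'_j-u_r)(u'_l-u_r)}=0\qquad(j\ne l).$$
Put $\zeta(u_r)=V(u_r)t(u_r)$ and $\zeta(u'_j)=U(u'_j)t(u'_j)$. Expanding the squares now shows that $E_0$ is a sum of one-point terms plus
$$2\sum_{r,j}\frac{\zeta(u_r)\zeta(u'_j)}{u_r-u'_j}.$$

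Choose an integer $A=X^{O(k)}$ bounding all possible $|\zeta|$, and set $\xi=2+\zeta/A$. The shift by $2$ creates only one-point terms and a constant. So $E=E_0/(2A^2)$ has the form (5). The list sizes, the costs, the inverse gap and the running time are all $X^{O(k)}$. ∎

The next lemma says that, for well-separated modes of nearly equal energy, no rational approximant does much better than keeping $d$ of the modes.

**Lemma 7.** *Let $\phi=\sum_{\omega\in\Omega}c_\omega e_{s_\omega}$ with $|\Omega|=W\ge d$. Suppose that the real parts of the $s_\omega$ are at least $\Delta$ apart, that $\operatorname{Im}s_\omega\le\vartheta\Delta$, and that $||c_\omega|^2-1|\le\vartheta$. Put $D(S)=\|\sum_{\omega\notin S}c_\omega e_{s_\omega}\|^2$. If $W^2\vartheta$ is below an absolute constant, every $R\in\mathcal R_d$ satisfies*
$$\|\phi-R\|^2\ge\min_{|S|=d}D(S)-O(W^3\vartheta^{3/2}).$$

*Proof.* We start with the classical projection argument for prescribed poles [22]. Write $R=N/\prod_{j\le d}(1-\overline{a(t_j)}z)$ with $\operatorname{Im}t_j>0$. Let $B$ be a Blaschke product with zeros $a(t_j)$, with its unimodular constant chosen so that
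$$B(a(s))=\prod_jB_j(s),\qquad B_j(s)=\frac{s-t_j}{s-\bar t_j}.$$
On the circle, $R\bar B$ is a constant multiple of $N/\prod_j(z-a(t_j))$, which has only negative Fourier modes. So $R\perp BH^2$. Put $b_\omega=B(a(s_\omega))$ and $G=\sum_\omega c_\omega\bar b_\omega e_{s_\omega}$. By (2), $\langle\phi-R,BG\rangle=\|G\|^2$. Therefore $\|\phi-R\|\ge\|G\|$.

Distinct modes have inner product of modulus at most $2\vartheta$. Thus
$$\|G\|^2=\sum_\omega|b_\omega|^2+O(W^2\vartheta),\qquad D(S)=W-d+O(W^2\vartheta)\quad(|S|=d).$$
We may assume that $\|G\|^2\le W-d+O(W^2\vartheta)$, since otherwise the claim holds.

For each $j$, let $\omega_j$ be a mode whose real part is nearest to $\operatorname{Re}t_j$, and let $S=\{\omega_1,\dots,\omega_d\}$. For $\omega\ne\omega_j$,
$$1-|B_j(s_\omega)|^2=\frac{4\operatorname{Im}s_\omega\operatorname{Im}t_j}{|s_\omega-\bar t_j|^2}\le\frac{4\vartheta\Delta\operatorname{Im}t_j}{\Delta^2/4+(\operatorname{Im}t_j)^2}\le4\vartheta.\tag{7}$$
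So $|b_\omega|^2\ge1-4d\vartheta$ outside $S$. The upper bound on $\|G\|^2$ then forces $|S|=d$ and $|b_\omega|=O(W\sqrt\vartheta)$ on $S$.

The $\omega_j$ are now distinct, so (7) applies at $s_{\omega_j}$ to every factor other than $B_j$. It follows that $|B_j(s_{\omega_j})|\le1/2$. Since
$$|B_j(s)|\ge\frac{|\operatorname{Im}s-\operatorname{Im}t_j|}{\operatorname{Im}s+\operatorname{Im}t_j},$$
we get $\operatorname{Im}t_j\le3\vartheta\Delta$. For $\omega\notin S$, this improves (7) to $48\vartheta^2$. It also gives $|B_j(s_\omega)-1|=2\operatorname{Im}t_j/|s_\omega-\bar t_j|\le12\vartheta$.

Finally, compare the expansions of $\|G\|^2$ and $D(S)$. The diagonal terms lose at most $O(Wd\vartheta^2)$. Each of the fewer than $W^2$ off-diagonal terms changes by $O(\vartheta\cdot W\sqrt\vartheta)$, because $b_\omega=\mathbf 1\{\omega\notin S\}+O(W\sqrt\vartheta)$. ∎

From now on, we enlarge $H$ if necessary so that it exceeds a suitable absolute constant.

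**Lemma 8.** *Let $d=8\kappa$. From the instance of Lemma 6, one can compute in time $H^{O(1)}$ a rational number $D_*$ and a real polynomial $\phi$ with the following properties. Its degree is less than $H^{49}$, its coefficients have $O(\log H)$ bits, and $\|\phi\|\le2H$. Moreover, $\operatorname{dist}(\phi,\mathcal R_d)^2$ is at most $D_*-H^{-41}$ if the formula is satisfiable, and at least $D_*+H^{-41}$ otherwise.*

*Proof.* Let $\Delta=H^{-8}$ and $\eta=H^{-40}$. For the $r$-th label $\xi$ of $\Xi_j$, where $0\le r<H$, create a mode $\omega$ with
$$\xi_\omega=\xi,\qquad f_\omega=f_j(\xi),\qquad\chi_\omega=H^4+x_j+r\Delta,\qquad\psi_\omega=\tfrac\pi2\mathbf 1\{j\text{ odd}\}+H^3r\Delta .$$
Also create its mirror image, with the same $\xi_\omega$ and $f_\omega$, position $-\chi_\omega$ and phase $\pi-\psi_\omega$. The modes of one list form a *site*, and their mirror images form another. There are $d\le2H$ sites and $W\le2H^2$ modes.

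For distinct modes, define the symmetric quantities
$$J_{\omega\omega'}=\frac{2\xi_\omega\xi_{\omega'}\sin(\psi_\omega-\psi_{\omega'})}{\chi_\omega-\chi_{\omega'}}.$$
Since $H^3r\Delta\le H^{-4}$, there are three cases:

- Within one site, $H^3\le J_{\omega\omega'}\le18H^3$.
- For an odd site $j$ and an even site $l$, both original or both mirrored, $J_{\omega\omega'}=2\xi_\omega\xi_{\omega'}/(x_j-x_l)+O(H^{-4})$.
- For all other pairs, $J_{\omega\omega'}=O(H^{-4})$.

Now set
$$s_\omega=\chi_\omega+i\eta\xi_\omega^2,\qquad c_\omega=e^{i\psi_\omega}\Big(1-4\eta f_\omega-2\eta\sum_{\omega'\ne\omega}J_{\omega\omega'}\Big)^{1/2},\qquad\phi_0=\sum_\omega c_\omega e_{s_\omega}.$$
Mirroring maps $(s_\omega,c_\omega)$ to $(-\bar s_\omega,-\bar c_\omega)$, so $\phi_0$ has real coefficients. The hypotheses of Lemma 7 hold with $\vartheta=9H^{-32}$, and its error term is $O(H^{-42})$.

By (2), for distinct modes,
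$$\operatorname{Re}\big(c_\omega\bar c_{\omega'}\langle e_{s_\omega},e_{s_{\omega'}}\rangle\big)=\eta J_{\omega\omega'}+O(\vartheta^2).$$
Expanding $D(S)=\|\phi_0-\sum_{\omega\in S}c_\omega e_{s_\omega}\|^2$ for $|S|=d$ gives
$$\begin{aligned}D(S)&=\|\phi_0\|^2-\sum_{\omega\in S}\Big(|c_\omega|^2+2\eta\sum_{\omega'\ne\omega}J_{\omega\omega'}\Big)+\eta\sum_{\substack{\omega,\omega'\in S\\ \omega\ne\omega'}}J_{\omega\omega'}+O(W^2\vartheta^2)\\&=\|\phi_0\|^2-d+\eta\,\Phi(S)+O(H^{-60}),\end{aligned}$$
where
$$\Phi(S)=4\sum_{\omega\in S}f_\omega+\sum_{\substack{\omega,\omega'\in S\\ \omega\ne\omega'}}J_{\omega\omega'}.$$

If $S$ contains two modes of one site, then $\Phi(S)\ge2H^3-O(H^2)$. Otherwise $S$ contains exactly one mode of each site. It then describes two labelings $\xi,\xi'$, and
$$\Phi(S)=4E(\xi)+4E(\xi')+O(H^{-2}).$$

If the formula is satisfiable, take $\xi=\xi'$ with $E(\xi)=0$. The selected modes sum to a real function in $\mathcal R_d$, so
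$$\operatorname{dist}(\phi_0,\mathcal R_d)^2\le\|\phi_0\|^2-d+O(H^{-42}).$$
If it is unsatisfiable, Lemma 7 gives
$$\operatorname{dist}(\phi_0,\mathcal R_d)^2\ge\|\phi_0\|^2-d+8H^{-41}-O(H^{-42}).$$
Let $D_*$ approximate $\|\phi_0\|^2-d+4H^{-41}$ within $H^{-42}$.

It remains to truncate. We have $1-|a(s_\omega)|^2\ge2H^{-48}$, so the tail of each $e_{s_\omega}$ after $H^{49}$ coefficients has norm at most $e^{-H}$. Truncating and rounding therefore gives $\phi$ with $\|\phi-\phi_0\|\le H^{-44}$. Since $\|\phi_0\|^2\le2H^2+1$, we have $\|\phi\|\le2H$, and the squared distance changes by $O(H^{-43})$. ∎

We now obtain the second main result. It also covers the conditional sum of squares $L^{(T)}(g)=\sum_{t<T}(gy)_t^2$, which is the cumulative loss of a fixed model in online prediction.

**Theorem 2.** *Under Assumption 1, consider finding a $(1/T)$-optimal ARMA$(d,d)$ model for $T$ data points of $O(\log T)$ bits each.*

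*(a) No algorithm runs in time $\exp(o(\log^2T/(\log\log T)^2))$, even when $d=O(\log T)$ and $|y|^2\in[1/2,2]$ on the circle.*

*(b) There is $c>0$ such that, for every sufficiently large fixed multiple $d$ of $8$, no algorithm runs in time $O(T^{cd})$.*

*Both bounds also hold for the criterion $L^{(T)}$, and for model reduction with additive error $1/T$.*

*Proof.* Apply Lemmas 6 and 8, and put $T_0=H^{49}$. Reducing $\phi/(2H)$ to order $d$ with additive error at most $7H^{-45}$ determines $\operatorname{dist}(\phi,\mathcal R_d)^2$ within $O(H^{-43})$, and so decides the formula. Here the squared error of the returned system is computed exactly from a Lyapunov equation, in time polynomial in the input and output lengths. In particular, additive error $1/T_0$ suffices.

By Lemma 4 with $\nu=H^{-45}$, it also suffices to find an $\varepsilon$-optimal ARMA model for the data $y$ of Algorithm 2, where $\varepsilon=H^{-\Theta(1)}$. Pad $y$ with zeros to length $T=\lceil T_0/\varepsilon\rceil^4$. This does not change $L$, it gives $1/T\le\varepsilon$, and
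$$\log T=\Theta(N/\kappa+\kappa\log^2\kappa).$$

For (a), take $\kappa=\lceil\sqrt N/\log N\rceil$. Then $\log T=\Theta(\sqrt N\log N)$, and the formula would be decided in time $2^{o(N)}$. For (b), fix $\kappa=d/8$. The total time is $T^{O(1+cd)}=O_\kappa(2^{O(N/\kappa+cN)})$, which contradicts Assumption 1 for large $\kappa$ and small $c$.

Finally, let $g=\alpha/\beta$ be $(1/T)$-optimal for $L^{(T)}$. Write $gy=e+z^TQ/\beta$ with polynomials $e,Q$ and $\deg e<T$. Since $L^{(T)}\le L$,
$$1\le\|e\|^2\le(1+1/T)\inf L\le4.$$
As $\deg(\alpha y)<T$, the polynomial $z^TQ$ is the part of $-\beta e$ of degree at least $T$. Hence $\|Q\|\le2^{d+1}$. For $r=1-T^{-1/2}$ and $d=O(\log T)$,
$$\|g(rz)y(rz)\|\le\|e\|+\exp(-\sqrt T)\,2^{d+1}T^{d/2}\le\|e\|+1/T.$$
Also $\sum_{t\ge1}|y_t|\le1/4$ and $\deg y\le T_0$, so $|y(z)/y(rz)|\le1+T_0/\sqrt T$ on the circle. Thus $L(g(rz))\le(1+O(T_0/\sqrt T))\inf L$, and $g(rz)$ is $\varepsilon$-optimal for $L$. The same reduction applies. ∎

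### 4.4 Separation of Proper and Improper Learning

We now apply these results to the prediction risk $L_f$. The process need not follow an ARMA model of the fitted order. Part (a) below is the usual truncation argument, as in [2], and is included to make the comparison in one setting.

**Theorem 3.** *Let Assumption 3 hold and put $n=p+q+1$. Consider returning, with probability at least $2/3$, a linear predictor of risk at most $(1+\varepsilon)\inf_{\mathcal M_{p,q}}L_f$ from one trajectory.*

*(a) A long autoregression achieves this with time and sample size polynomial in $n\Lambda/\varepsilon$.*

*(b) A model in $\mathcal M_{p,q}$ achieving this can be found from polynomially many samples in time $\exp(O(\log^3(n\Lambda/\varepsilon)))$.*

*(c) Under Assumption 2, no learner returning a model in $\mathcal M_{p,q}$ runs in time $\exp(o(\log^2(n/\varepsilon)/(\log\log(n/\varepsilon))^2))$, even for $\Lambda=2$.*

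*Proof.* Use (3) and Lemma 1 with $y=1$. Let $Y$ be a vector of $N_s$ consecutive observations. Its covariance has norm at most $\Lambda$. So for symmetric $A$ of norm at most one,
$$\operatorname{Var}(Y^\top AY/N_s)\le2\Lambda^2/N_s.\tag{8}$$

(a) Every $g\in\mathcal M_{p,q}^\gamma$ is bounded by $(2/\gamma)^n$ on $|z|=1+\gamma/2$, and has $L_f(g)\ge1/\Lambda$. Truncating it at a degree $m$ polynomial in $n\Lambda/\varepsilon$ therefore changes its risk by a factor $1+O(\varepsilon)$.

On polynomials of degree $m$, the risk is a quadratic form whose Toeplitz matrix is at least $I/\Lambda$. The sample autocovariances have bias at most $m\Lambda/N_s$. By (8) and Chebyshev's inequality, polynomially many samples estimate all entries within $\varepsilon/(2\Lambda(m+1))$. Minimize the estimated form subject to $g(0)=1$, and rescale $\varepsilon$.

(b) Let $\hat\mu_l$ be the integral of the periodogram $|\sum_tY_te^{it\theta}|^2/N_s$ over $A_l$. This is a quadratic form to which (8) applies. The expected periodogram is the Fejér mean of $f$. The Fejér mean of $\mathbf 1_{A_l}$ is within $O(\log N_s/N_s)$ of $\mathbf 1_{A_l}$ in $L^1$, so the bias of $\hat\mu_l$ is $O(\Lambda\log N_s/N_s)$.

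Since $\mu_l\ge1/(2M\Lambda)$, a sample of size $O(\Lambda^4M^3/\varepsilon^2)$ puts all ratios $\hat\mu_l/\mu_l$ in $[e^{-\varepsilon},e^\varepsilon]$ with probability at least $2/3$. Running Algorithm 1 with these masses loses a further factor $e^{2\varepsilon}$ in (4). Rescale $\varepsilon$ again.

(c) Take $y$ from Theorem 2(a), and filter Gaussian white noise by it. The resulting process has density $f=|y|^2\in[1/2,2]$, so $L_f=L$. Any finite-precision sample read by the learner can be simulated, up to negligible total variation, with polynomial overhead. Run the learner with $\varepsilon=1/T$. This decides the formula with bounded error in time $2^{o(N)}$. ∎

## 5 Examples

The following two examples can be checked by hand.

*Example 1* (competing modes). Let $\phi=z$ and $d=1$. For $R=c/(1-bz)$, the best $c$ leaves squared error $1-b^2(1-b^2)$. There are two global minima, at $b=\pm1/\sqrt2$, separated by a maximum at $b=0$. Even one state can thus face a discrete choice. Lemma 8 gives each state polynomially many choices and prescribes their interactions.

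*Example 2* (the quadratic form). Apply Step 3 of Lemma 6 to the points $0,1,2,3$. Then $\lambda_1=3/2$, $\lambda_2=1/2$, and
$$E_0=\tfrac32(-2t_0-t_1+t_3)^2+\tfrac12(t_1+2t_2+3t_3)^2 .$$
The terms in $t_1t_3$ cancel. The remaining cross terms are $6t_0t_1-6t_0t_3+2t_1t_2+6t_2t_3$, each joining points of opposite parity. The form vanishes exactly when $\sum_jt_j=\sum_jjt_j=0$.

## 6 Conclusion

We showed that an ARMA model of any prescribed order can be fitted to inverse polynomial accuracy in quasi-polynomial time, and that under ETH polynomial time is impossible. The same holds for $H^2$ model reduction. Under randomized ETH, polynomial-time agnostic learning of ARMA models must therefore be improper.

The exponent of the logarithm in the optimal running time lies between $2$ and $3$, and we have not determined it. Our algorithm treats the Whittle criterion and the stationary prediction risk of scalar series, and does not cover the exact finite-sample Gaussian likelihood. Our lower bound uses misspecified data and an exact order constraint, and leaves open how many extra states remove the hardness.

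## References

[1] P. J. Brockwell and R. A. Davis, *Time Series: Theory and Methods*, Springer, 1991.

[2] O. Anava, E. Hazan, S. Mannor, and O. Shamir, "Online learning for time series prediction," *COLT*, 2013.

[3] C. Liu, S. C. H. Hoi, P. Zhao, and J. Sun, "Online ARIMA algorithms for time series prediction," *AAAI*, 2016.

[4] E. Hazan, K. Singh, and C. Zhang, "Learning linear dynamical systems via spectral filtering," *NeurIPS*, 2017.

[5] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," *COLT*, 2020.

[6] P. Rashidinejad, J. Jiao, and S. Russell, "SLIP: Learning to predict in unknown dynamical systems with long-term memory," *NeurIPS*, 2020.

[7] A. Marsden and E. Hazan, "The power of second order methods for sequence preconditioning," arXiv:2605.08390, 2026.

[8] K. J. Åström and T. Söderström, "Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model," *IEEE Trans. Automat. Control*, 1974.

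[9] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *J. Mach. Learn. Res.*, 2018.

[10] A. Bakshi, A. Liu, A. Moitra, and M. Yau, "A new approach to learning linear dynamical systems," *STOC*, 2023.

[11] C. Vermeersch and B. De Moor, "Globally optimal least-squares ARMA model identification is an eigenvalue problem," *IEEE Control Syst. Lett.*, 2019.

[12] S. Gugercin, A. C. Antoulas, and C. Beattie, "$\mathcal H_2$ model reduction for large-scale linear dynamical systems," *SIAM J. Matrix Anal. Appl.*, 2008.

[13] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, 1984.

[14] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, 1987.

[15] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, 1975.

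[16] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Related Fields*, 2015.

[17] S. Kisfaludi-Bak, "Hyperbolic intersection graphs and (quasi)-polynomial time," *SODA*, 2020.

[18] O. Goldreich, R. Rubinfeld, and M. Sudan, "Learning polynomials with queries: The highly noisy case," *SIAM J. Discrete Math.*, 2000.

[19] V. Gandikota, B. Ghazi, and E. Grigorescu, "NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem," *SIAM J. Comput.*, 2018.

[20] P. Whittle, "Estimation and information in stationary time series," *Ark. Mat.*, 1953.

[21] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[22] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, AMS, 1935.

[23] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała, "Tight lower bounds on graph embedding problems," *J. ACM*, 2017.

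[24] M. Gu and S. C. Eisenstat, "A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem," *SIAM J. Matrix Anal. Appl.*, 1994.
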